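# Aliasing in Sparse Variational Gaussian Process Regression: Inducing Points Are Polynomially Worse than Inducing Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse variational methods summarize a Gaussian process posterior through $M$ inducing variables, which are usually point evaluations. Measured by the trace or operator norm of the Nyström residual, well-placed points are about as good as any other choice. We show that this is false for the KL-divergence itself. Consider a Matérn kernel of smoothness $\nu$ and $N$ random covariates in $D$ dimensions, and let $\alpha=1+2\nu/D$. The KL-divergence with $M$ inducing points, minimized over both their locations and the observations, has exact order $N^{1+1/\alpha}M^{-\alpha}$. With unrestricted inducing variables the order is $N^2M^{1-2\alpha}$, which we attain for data from the model in $O(NM^2)$ time. The gap is caused by aliasing, and it persists under decoupled means and recent tighter variational bounds. For the Matérn-3/2 kernel in five dimensions, $O(N^{10/11})$ inducing variables suffice, while the approximation built on any $0.99N$ inducing points is asymptotically singular to the posterior.

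## 1 Introduction

Exact Gaussian process (GP) regression with $N$ observations costs $O(N^3)$ operations. The variational method of Titsias (2009) reduces this to $O(NM^2)$ by letting the data act only through $M$ linear functionals of the process, called *inducing variables*. The usual choice is *inducing points*, that is, values of the process at $M$ locations.

Burt, Rasmussen and van der Wilk (2020) studied how large $M$ must be for the KL-divergence to the posterior to be small. Their upper bounds rest on showing that suitably sampled points come close to the leading eigenvectors of the kernel matrix. Their lower bound concerns the KL-divergence minimized over both the inducing locations and the observations. It uses only the rank of the approximation, so it treats points and general inducing variables alike.

We ask whether inducing points can attain that lower bound, even up to a constant factor. The minimum over observations is the part of the divergence that is present for every data set, and that no improvement to the posterior mean can remove. For Matérn kernels we find its exact order for both kinds of inducing variables, and the two orders differ by a power of $N$.

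### 1.1 Our Contributions

Let $\alpha=1+2\nu/D$ and $N^{1/\alpha}\le M\le(1-\epsilon)N$.

- The minimal divergence has order $N^{1+1/\alpha}M^{-\alpha}$ for inducing points and $N^2M^{1-2\alpha}$ for general inducing variables, with no logarithmic factors (Theorem 10). If $\alpha<(1+\sqrt5)/2$, a bounded divergence requires $(1-o(1))N$ points.
- The lower bound for points also holds in total variation. It extends to approximations that keep the inducing outputs independent of the residual process (Theorem 12 and its corollaries).
- Local moments of the process, together with one variable built from the training residuals, attain the smaller rate in $O(NM^2)$ time (Theorem 7). No inducing variables chosen without the observations can match this rate for data from the prior.

| Inducing variables | Optimal KL | $M$ needed | $\nu=\frac12$, $D=1$ | $\nu=\frac32$, $D=5$ |
|---|---|---|---|---|
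| Unrestricted | $N^2M^{1-2\alpha}$ | $N^{2/(2\alpha-1)}$ | $N^{2/3}$ | $N^{10/11}$ |
| Points, with the most favourable $y$ or an exact mean | $N^{1+1/\alpha}M^{-\alpha}$ | $N^{(\alpha+1)/\alpha^2}$ | $N^{3/4}$ | $(1-o(1))N$ |
| Chosen without $y$, averaged over the prior | $NM^{1-\alpha}$ | $N^{1/(\alpha-1)}$ | $N$ | $(1-o(1))N$ |

*Table 1: Exact orders of the KL-divergence, and of the number of variables needed for a fixed tolerance (capped at $N$). The last row is for comparison; see Remark 11.*

### 1.2 Overview of this Paper

Section 2 fixes notation and discusses earlier work. Section 3 gives inequalities valid for any kernel. Section 4 proves the upper bounds for Matérn kernels, and Section 5 proves the matching lower bounds. Supporting proofs are in the appendices.

## 2 Background and Notation

### 2.1 The Variational Formulation

Let $f\sim\mathcal{GP}(0,k)$, and let $y$ be $f_X=(f(x_i))_{i=1}^N$ plus independent Gaussian noise. After rescaling $k$ and $y$, the noise variance is 1. Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, with norm $\|\cdot\|$, and write $|\cdot|$ for the Euclidean norm. Define $T:\mathcal H\to\mathbb R^N$ by $Tg=(g(x_i))_i$. The kernel matrix is $K=TT^*$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$.

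We identify an inducing variable $u$ with the function $x\mapsto\operatorname{cov}(u,f(x))$ in $\mathcal H$. Thus $f(z)$ corresponds to $k(z,\cdot)$, and $w^\top f_X$ corresponds to $T^*w$. For a closed subspace $V\subseteq\mathcal H$ with orthogonal projection $\Pi$, put
$$Q=T\Pi T^*,\qquad R=K-Q=T\Pi^\perp T^*,\qquad t=\operatorname{tr}R,\qquad \zeta=\|R\|_{\rm op}.$$
Inducing points $Z\subset\mathbb R^D$ span a space $V_Z$, whose orthogonal complement consists of the functions vanishing on $Z$.

Let the inducing variables $u$ span $V$. The smallest KL-divergence from a law $q(u)p(f\mid u)$ to the posterior is the slack in the evidence lower bound, or ELBO (Titsias, 2009; Matthews et al., 2016). It equals $\mathrm{KL}(V,y)=F(V)+\Delta(V,y)$, where
$$F(V)=\tfrac12\big[t+\log\det(I+Q)-\log\det(I+K)\big],\qquad \Delta(V,y)=\tfrac12y^\top\big[(I+Q)^{-1}-(I+K)^{-1}\big]y .$$
Both terms are non-negative and non-increasing in $V$, and
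$$F(V)=\min_y\mathrm{KL}(V,y).$$
For every $y$, $F(V)$ is also the divergence that remains when the mean is unrestricted, as in decoupled approximations (Cheng and Boots, 2017; Salimbeni et al., 2018). As with optimized inducing locations, $V$ may be chosen after seeing $y$.

Write $\Gamma(A)=I-(I+A)^{-1}$, which is monotone in the semidefinite order, and $\|g\|_*^2=\|g\|^2+|Tg|^2$. Ridge regression over $V$ gives
$$\min_{g\in V}\big(|w-Tg|^2+\|g\|^2\big)=w^\top(I+Q)^{-1}w.$$
Restricting this minimum to multiples of one $g\in V$ yields
$$\langle Tg,w\rangle^2\le\|g\|_*^2\;w^\top\Gamma(Q)w. \tag{1}$$
Completing the square around the posterior mean $\mu=T^*(I+K)^{-1}y$ yields (see Wild et al., 2021)
$$\Delta(V,y)=\tfrac12\min_{g\in V}\|g-\mu\|_*^2. \tag{2}$$

### 2.2 Kernels and Covariates

From Section 4 on, $k$ is a Matérn kernel with any $\nu>0$, and the covariates lie in $[0,1]^D$. We use only that $\mathcal H$ is the Sobolev space $H^s(\mathbb R^D)$ with an equivalent norm, where $s=\nu+D/2$ (Wendland, 2005, Chapter 10). Note that $\alpha=2s/D>1$.

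Positive constants $c,C$ may change between lines. They depend on $k$ and $D$, and in Section 5 also on $\epsilon$ and a bound on the covariate density. We write $a\asymp b$ for $cb\le a\le Cb$.

### 2.3 Related Bounds

Burt et al. (2020, Lemma 27) proved that whenever $\dim V\le M$,
$$F(V)\ge\tfrac12\sum_{m>M}\big(\lambda_m-\log(1+\lambda_m)\big). \tag{3}$$
For Matérn kernels they deduced that at least $N^{(\alpha-1)/(\alpha(\alpha+4))-o(1)}$ variables are needed. This exponent is $1/12$ for $\nu=1/2$ and $D=1$, where we obtain the sharp values $2/3$ and $3/4$. Their Lemma 4 states that if $y$ follows the prior model and $V$ is chosen without $y$, then
$$t/2\le\mathbb E_y\,\mathrm{KL}(V,y)\le t. \tag{4}$$

The closest later work is Xun (2026). It characterizes $F$ up to a factor of two, and shows that the budget given by (3) plus one variable suffices for every $y$, using eigenvectors of $K$ and an exact solve. Our Lemmas 1 and 3 are versions of its Theorems 2.1 and 3.1. It also separates points from general functionals in a two-output example. That separation comes from the mean, for specially chosen observations, and disappears near $y=0$. Ours comes from the covariance and holds for all observations.

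For other criteria there is no such gap: point values attain the optimal polynomial rates of $L^2$ approximation in spaces like $\mathcal H$ (Dolbeault et al., 2023). Optimal posterior contraction needs only $N^{1/\alpha}$ inducing variables (Nieman et al., 2022), which is where our range of $M$ begins.

Several methods tighten the ELBO by changing the law of the residual process (Shi et al., 2020; Titsias, 2025; Bui et al., 2025; Bui and Titsias, 2025; Hoxha and Paulin, 2026). Artemev et al. (2021) instead use conjugate gradients for the quadratic term. Section 5.3 limits what these refinements can achieve with inducing points.

## 3 Bounds for a Fixed Data Set

The results of this section hold for any kernel. The matrix $\Gamma(K)$ is the posterior covariance of $f_X$, and $F$ measures its overlap with $R$.

**Lemma 1** (compare Xun, 2026, Theorem 2.1). $\ \tfrac14\operatorname{tr}(R\,\Gamma(K))\le F(V)\le\tfrac12\operatorname{tr}(R\,\Gamma(K))$.

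*Proof.* Differentiating $\log\det(I+Q+\theta R)$ in $\theta$ gives $2F=\int_0^1\operatorname{tr}(R\,\Gamma(Q+\theta R))\,d\theta$. Since $\theta K\preceq Q+\theta R\preceq K$, we have $\theta\Gamma(K)\preceq\Gamma(\theta K)\preceq\Gamma(Q+\theta R)\preceq\Gamma(K)$. ∎

Call an approximate posterior *factorized over $V$* if, under it, $u$ is independent of the residual $f_X-\mathbb E_{\rm prior}[f_X\mid u]$. It need not be Gaussian. This class contains the standard and decoupled families, the orthogonal inducing points of Shi et al. (2020), and the diagonal and block refinements cited above. Define
$$J(V)=\tfrac12\big[\log\det(I+Q)+\log\det(I+R)-\log\det(I+K)\big].$$
This is the posterior mutual information between $u$ and the residual. It is also the slack at $y=0$ of the unrestricted bound of Bui and Titsias (2025).

**Lemma 2.** *For every $y$, an approximation factorized over $V$ has KL-divergence at least $J(V)$ to the posterior, and total variation distance at least $1-e^{-J(V)/4}$ from it. Moreover,*
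$$J(V)\ge\tfrac12\operatorname{tr}\big(\Gamma(R)\Gamma(Q)\big),\qquad 0\le F(V)-J(V)\le\zeta t/4 .$$

The proof is in Appendix A.

To control the mean term, we assume that for some $\chi>0$,
$$\mathbb E[yy^\top\mid X]\preceq\chi(I+K). \tag{5}$$
This holds with $\chi=1$ under the prior model. It also holds when $y$ consists of noisy values of a fixed function in $\mathcal H$. The vector $b=(I+Q)^{-1}y$ contains the training residuals of the sparse mean. The next lemma shows that adding the variable $b^\top f_X$, or an approximation to it, makes the mean term of second order in $R$.

**Lemma 3.** *Assume (5). Let $V$ and a bounded operator $T':\mathcal H\to\mathbb R^N$ be chosen without $y$, and let $V_+=V+\operatorname{span}\{T'^*b\}$. Then*
$$\mathbb E_y\,\mathrm{KL}(V_+,y)\le F(V)+\chi(1+\zeta)\,\zeta t+\chi(1+\zeta)^2\|T-T'\|_{\rm HS}^2 .$$

*Proof.* We have $F(V_+)\le F(V)$. The function $g=\Pi T^*b+\Pi^\perp T'^*b$ lies in $V_+$. Since $(I+K)b-y=Rb$,
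$$g-\mu=T^*(I+K)^{-1}Rb+\Pi^\perp(T'-T)^*b .$$
The squared $\|\cdot\|_*$ norm of the first term is $(Rb)^\top\Gamma(K)Rb\le|Rb|^2$. That of the second is at most $(1+\zeta)\|(T-T')^*b\|^2$. By (2),
$$\Delta(V_+,y)\le|Rb|^2+(1+\zeta)\|(T-T')^*b\|^2.$$
Finally, $I+K\preceq(1+\zeta)(I+Q)$ and (5) give $\mathbb E[bb^\top]\preceq\chi(1+\zeta)I$, and $\operatorname{tr}R^2\le\zeta t$. ∎

## 4 Upper Bounds for Matérn Kernels

In this section the covariates are arbitrary points of $[0,1]^D$. Both constructions use local polynomial interpolation on the adaptive partitions of Birman and Solomyak (1967).

**Lemma 4.** *For each integer $L\ge1$ there are a set $Z_L$ of at most $L$ points and an $N\times|Z_L|$ matrix $W_L$ such that $T_Lg=W_L\,g(Z_L)$ satisfies*
$$\|T-T_L\|_{\rm op}^2\le CNL^{-\alpha},\qquad\|T-T_L\|_{\rm HS}^2\le CNL^{1-\alpha}.$$
*They can be computed in $O(N\log(2L)+L)$ operations. Each row of $W_L$ has $O(1)$ non-zero entries, and so does each column of $W_L^\top W_{L'}$ when $L\le L'$.*

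The proof is in Appendix B. Since $T_L$ has rank at most $L$, we get $\lambda_{L+1}\le CNL^{-\alpha}$. Therefore
$$\operatorname{tr}\Gamma(K)\le\sum_m\min(1,\lambda_m)\le CN^{1/\alpha}. \tag{6}$$

### 4.1 Inducing Points

**Theorem 5.** *The inducing points $Z_M$ satisfy $\zeta\le CNM^{-\alpha}$, $t\le CNM^{1-\alpha}$ and*
$$F(V_{Z_M})\le CN^{1+1/\alpha}M^{-\alpha}.$$

*Proof.* Functions orthogonal to $V_{Z_M}$ vanish on $Z_M$, so $T\Pi^\perp=(T-T_M)\Pi^\perp$. Lemma 4 now bounds $\zeta$ and $t$. Lemma 1 gives $F\le\frac12\zeta\operatorname{tr}\Gamma(K)$, and (6) finishes the proof. ∎

The determinantal sampling analyzed by Burt et al. (2020) has the same rate in expectation. To see this, take $j=\lfloor M/2\rfloor$ in the following bound, which holds for any kernel and is proved in Appendix B.

**Proposition 6.** *Let $K$ be nonsingular and $0\le j<M<N$. Draw an $M$-element subset $Z$ of the covariates with probability proportional to $\det K_{ZZ}$. Then*
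$$\mathbb E\,F(V_Z)\le\frac{\operatorname{tr}\Gamma(K)}{2(M-j)}\sum_{m>j}\lambda_m .$$

### 4.2 Local Moments

We now use the transpose of the interpolation matrix. The entries of $W_L^\top f_X$ are sums of $f(x_i)$ over one cell of the partition, with polynomial weights. Related sparse matrices appear in Wilson and Nickisch (2015) and Wenger et al. (2024).

Let $M\ge2$ and $W=W_{M-1}$. To limit the cost, we replace $f_X$ by a finer interpolant $f'$ when $M$ is small:

- if $M^2\ge N$, put $f'=f_X$ and $T'=T$;
- otherwise, put $f'=W_{M^2}f(Z_{M^2})$ and $T'=T_{M^2}$.

Let $V$ be spanned by the inducing variables $W^\top f'$. Compute $b=(I+Q)^{-1}y$ for this $V$, and let $V_+$ also include the variable $b^\top f'$. Then $\dim V_+\le M$.

**Theorem 7.** *Let $\max(2,N^{1/\alpha})\le M\le N$. Then $F(V)\le CN^2M^{1-2\alpha}$, and under (5),*
$$\mathbb E_y\,\mathrm{KL}(V_+,y)\le C(1+\chi)N^2M^{1-2\alpha}.$$
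*The inducing variables, the ELBO and the variational posterior can be computed with $O(NM^2)$ arithmetic operations and kernel evaluations.*

*Proof.* Let $P$ be the orthogonal projection of $\mathbb R^N$ onto the range of $W$. Since $V$ is the range of $T'^*P$, we have $PT'\Pi^\perp=0$. Also $P^\perp T_{M-1}=0$. Hence
$$T\Pi^\perp=P^\perp T\Pi^\perp+P(T-T')\Pi^\perp,\qquad P^\perp T=P^\perp(T-T_{M-1}).$$
By Lemma 4, $\zeta\le CNM^{-\alpha}\le C$ and $t\le CNM^{1-\alpha}$. The same lemma gives
$$\|T-T'\|_{\rm HS}^2\le CNM^{2-2\alpha}\le CN^2M^{1-2\alpha}.$$

Since $\Gamma(K)\preceq K$, we have $\|\Gamma(K)^{1/2}P^\perp\|_{\rm op}\le\|P^\perp T\|_{\rm op}$. Using also $\Gamma(K)\preceq I$,
$$\operatorname{tr}(R\,\Gamma(K))=\|\Gamma(K)^{1/2}T\Pi^\perp\|_{\rm HS}^2\le2\|P^\perp T\|_{\rm op}^2\|P^\perp T\|_{\rm HS}^2+2\|T-T'\|_{\rm HS}^2\le CN^2M^{1-2\alpha}.$$
Lemmas 1 and 3 give the two bounds.

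For the cost, the inducing variables have the form $Af(Z')$, where $Z'$ is $X$ or $Z_{M^2}$. In either case $|Z'|\le L:=\min(N,M^2)$. By Lemma 4, $A$ has $O(L)$ non-zero entries, including its one dense row. The covariance matrices $AK_{Z'X}$ and $AK_{Z'Z'}A^\top$ therefore cost $O(NL)$ and $O(L^2)$, both of which are $O(NM^2)$. What remains is two standard sparse computations, one for $b$ and one for $V_+$, with linearly dependent variables discarded. ∎

## 5 Lower Bounds for Inducing Points

We now assume that the covariates are i.i.d. with a density on $[0,1]^D$ bounded by $p_+$. We fix $\epsilon\in(0,1/2]$.

The following picture motivates the proof but is not part of it. On a circle, $M$ equispaced points cannot distinguish frequency $m$ from frequency $m+M$. Each low frequency is therefore confounded with an alias of prior variance about $M^{-\alpha}$. The data determine about $N^{1/\alpha}$ low frequencies, each with precision $N$. Each costs about $NM^{-\alpha}$ nats, for a total of $N^{1+1/\alpha}M^{-\alpha}$.

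To show that no placement of the points avoids this cost, we take three steps.

1. We find many small bumps that contain data but no inducing point, as in Bakhvalov's (1959) lower bound for quadrature.
2. We pair each small bump with a wide bump at the resolution of the posterior.
3. We sum the resulting overlaps using (1), and apply Lemma 1 or Lemma 2.

### 5.1 Bumps that Contain Data

The *core* of a cube is the concentric cube with a fraction $1-\epsilon/(8p_+)$ of its volume. All cubes are axis-parallel.

**Lemma 8.** *With probability tending to one as $N\to\infty$, both of the following hold.*

*(i) Every cube of side $r\ge N^{-1/(2s)}$ contains at most $CNr^D$ covariates.*

*(ii) For every $1\le M\le(1-\epsilon)N$ there is a grid of side $h$, with $c/M\le h^D\le1/M$, and a family $\mathcal B$ of at least $(1+\epsilon/4)M$ of its cells, each containing at most $N/M$ covariates and at least $cN/M$ covariates in its core.*

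The proof is in Appendix C. We work on this event from now on.

Fix a smooth function with values in $[0,1]$ that equals one on the core of the unit cube and has compact support in its interior. Let $\phi_B$ be its rescaled copy on $B\in\mathcal B$, and put $w_B=T\phi_B$. These vectors have disjoint supports, and
$$cN/M\le|w_B|^2\le\mathbf 1^\top w_B\le N/M. \tag{7}$$

For $g=\sum_Ba_B\phi_B$, disjointness gives $\|g\|_{H^j}^2\le Ch^{D-2j}|a|^2$ for $j=0$ and $j=\lceil s\rceil$. Hölder's inequality on the Fourier side extends this to $j=s$. Therefore
$$\Big\|\sum_Ba_B\phi_B\Big\|^2\le\beta|a|^2,\qquad\beta:=CM^{\alpha-1}. \tag{8}$$
Equivalently, for any subfamily, $\beta^{-1}\sum_B\phi_B\otimes\phi_B$ is dominated by the projection onto its span. In particular $K\succeq\beta^{-1}\sum_{B\in\mathcal B}w_Bw_B^\top$, and (7) gives
$$\lambda_m\ge cNM^{-\alpha}\qquad\text{for all }m\le|\mathcal B|. \tag{9}$$

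### 5.2 The Aliasing Bound

**Proposition 9.** *There is $c_0>0$ with the following property. Let $N^{1/\alpha}\le M\le(1-\epsilon)N$, let $Z\subset\mathbb R^D$ have at most $M$ points, and let $R$ be the residual matrix of $V_Z$. There is a matrix $0\preceq R_0\preceq R$ with $\|R_0\|_{\rm op}\le C$ such that*
$$\operatorname{tr}\big(R_0\Gamma(Q')\big)\ge cNM^{-\alpha}\Big(\frac N{1+\zeta'}\Big)^{1/\alpha}$$
*for every closed subspace $V'\subseteq\mathcal H$ with $1+\zeta'\le c_0N$. Here $Q'$ and $\zeta'$ are the quantities of Section 2.1 for $V'$.*

*Proof.* **Small bumps.** Let $\mathcal B_Z$ consist of the cells of $\mathcal B$ whose interiors avoid $Z$. There are at least $\epsilon M/4$ of them, and their bumps lie in $V_Z^\perp$. By (8),
$$R_0:=\beta^{-1}\sum_{B\in\mathcal B_Z}w_Bw_B^\top\preceq R.$$
By (7), $\|R_0\|_{\rm op}\le N/(M\beta)\le C$.

**Wide bumps.** Define $r$ by $Nr^{2s}=C_1(1+\zeta')$, where $C_1\ge1$ is chosen below, and put $c_0=1/C_1$. Then
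$$h\le M^{-1/D}\le N^{-1/(2s)}\le r\le1.$$
Cover $[0,1]^D$ by at most $(2/r)^D$ cubes $A_j$ of side $r$. Assign each $B\in\mathcal B_Z$ to one cube $A_{j(B)}$ containing its centre.

Let $\psi_j$ be a rescaled copy of a fixed smooth function with values in $[0,1]$. It equals one on the cube of side $2r$ concentric with $A_j$, and vanishes outside the one of side $3r$. Thus $\psi_{j(B)}=1$ on $B$. Scaling and Lemma 8(i) give
$$\|\psi_j\|^2\le Cr^{D-2s},\qquad|T\psi_j|^2\le CNr^D.$$
Let $g_j$ be the projection of $\psi_j$ onto $V'$, and put $e_j=T(\psi_j-g_j)$. With constants independent of $C_1$,
$$|e_j|^2\le\zeta'\|\psi_j\|^2\le\frac C{C_1}Nr^D,\qquad\|g_j\|_*^2\le\|\psi_j\|^2+2|T\psi_j|^2+2|e_j|^2\le CNr^D. \tag{10}$$

**Overlaps.** We have $\langle Tg_{j(B)},w_B\rangle=\mathbf 1^\top w_B-\langle e_{j(B)},w_B\rangle$. The $w_B$ are orthogonal, so (7) gives $\sum_B\langle e_j,w_B\rangle^2\le(N/M)|e_j|^2$ for each $j$. Using $(a-b)^2\ge a^2/2-b^2$, (7) and (10),
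$$\sum_{B\in\mathcal B_Z}\langle Tg_{j(B)},w_B\rangle^2\ge cM\Big(\frac NM\Big)^2-\frac NM\sum_j|e_j|^2\ge\Big(c-\frac C{C_1}\Big)\frac{N^2}M .$$
Fix $C_1$ so that the bracket is at least $c/2$. Applying (1) to $V'$, together with (10),
$$\operatorname{tr}\big(R_0\Gamma(Q')\big)=\frac1\beta\sum_{B\in\mathcal B_Z}w_B^\top\Gamma(Q')w_B\ge\frac{cN^2/M}{\beta Nr^D}=cNM^{-\alpha}r^{-D}.$$
Since $r^{-D}=\big(N/(C_1(1+\zeta'))\big)^{1/\alpha}$, this is the claim. ∎

We can now answer the question of Section 1.

**Theorem 10.** *Let $k$ be a Matérn kernel and let the covariates be i.i.d. with a bounded density on $[0,1]^D$. With probability tending to one, simultaneously for all $N^{1/\alpha}\le M\le(1-\epsilon)N$,*
$$\inf_{|Z|\le M}\ \min_y\ \mathrm{KL}(V_Z,y)\asymp N^{1+1/\alpha}M^{-\alpha},\qquad\inf_{\dim V\le M}\ \min_y\ \mathrm{KL}(V,y)\asymp N^2M^{1-2\alpha}.$$

*Proof.* The upper bounds are Theorems 5 and 7.

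For inducing points, Lemma 1 gives $F(V_Z)\ge\frac14\operatorname{tr}(R_0\Gamma(K))$. Apply Proposition 9 with $V'=\mathcal H$, for which $Q'=K$ and $\zeta'=0$.

For general $V$, insert (9) into (3), which covers at least $\epsilon M/4$ indices $m>M$. The function $x-\log(1+x)$ is increasing and at least $x^2/6$ on $[0,1]$. Since $NM^{-\alpha}\le1$, we obtain $F(V)\ge cM(NM^{-\alpha})^2$. ∎

The ratio of the two rates is $(M/N^{1/\alpha})^{\alpha-1}$. In terms of $\nu$ and $D$, reaching $F\le\gamma$ for a fixed $\gamma>0$ takes on the order of
$$N^{\frac{2D(\nu+D)}{(2\nu+D)^2}}\ \text{ points},\qquad\text{or}\qquad N^{\frac{2D}{4\nu+D}}\ \text{ general variables},$$
each capped at $N$.

At $M=\lfloor(1-\epsilon)N\rfloor$ the bound for points has order $N^{1+1/\alpha-\alpha}$. This diverges exactly when $\alpha<(1+\sqrt5)/2$. General variables allow $M=o(N)$ as soon as $\alpha>3/2$. The Matérn-3/2 kernel with $D=5$ has $\alpha=1.6$, between these two values.

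**Remark 11.** By (9), every $V$ of dimension at most $M$ has $\zeta\ge\lambda_{M+1}\ge cNM^{-\alpha}$ and $t\ge\sum_{m>M}\lambda_m\ge cNM^{1-\alpha}$. The points of Theorem 5 are therefore optimal in both norms, up to constants, so neither norm detects the gap. These bounds on $t$, combined with (4), give the last row of Table 1.

### 5.3 Richer Variational Families

The same obstruction remains if the mean and the law of the residual are both unrestricted.

**Theorem 12.** *In the setting of Theorem 10, every set $Z$ of at most $M$ points with $1+\zeta\le c_0N$ satisfies*
$$J(V_Z)\ge c\,(1+\zeta)^{-1/\alpha}N^{1+1/\alpha}M^{-\alpha}.$$
*For every $y$, this is a lower bound on the KL-divergence of every approximation factorized over $V_Z$.*

*Proof.* Since $R\succeq R_0$ and $\|R_0\|_{\rm op}\le C$, we have $\Gamma(R)\succeq\Gamma(R_0)\succeq cR_0$. Apply Lemma 2, and then Proposition 9 with $V'=V_Z$. ∎

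Some dependence on $\zeta$ is necessary, because $J=0$ when $Z$ is empty. The next two results have no condition on $\zeta$.

**Corollary 13.** *In the setting of Theorem 10, let $|Z|\le M$ and $u=f(Z)$. For every $y$, every law $q(u)p(f\mid u)$, shifted by any deterministic function, is at total variation distance at least*
$$1-\exp\big(-cN^{1+1/\alpha}M^{-\alpha}\big)$$
*from the posterior.*

*Proof.* Let $\tilde Z=Z\cup Z_L$ with $L=\lceil N^{1/\alpha}\rceil$. Under $q(u)p(f\mid u)$, the conditional law of $f$ given $f(\tilde Z)$ is that of the prior. This law is therefore factorized over $V_{\tilde Z}$, and a shift preserves that property.

Theorem 5 gives $\zeta\le C$ for $\tilde Z$. For large $N$ we have $|\tilde Z|\le M+L\le\min\{2M,(1-\epsilon/2)N\}$. Apply Theorem 12 with $\epsilon/2$ in place of $\epsilon$, and then Lemma 2. ∎

The bound of Titsias (2025) and Bui et al. (2025) replaces $t$ in the ELBO by $\sum_i\log(1+R_{ii})$. The bound of Artemev et al. (2021) replaces it by $N\log(1+t/N)$, and estimates the quadratic term from above by conjugate gradients.

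**Corollary 14.** *Fix $\gamma>0$. With probability tending to one, the following holds for all $y$ and all $Z$ with $|Z|\le(1-\epsilon)N$. If either of these bounds is within $\gamma$ of $\log p(y)$, then $|Z|\ge c_\gamma N^{(\alpha+1)/\alpha^2}$.*

*Proof.* Let $S$ be the matrix $I+R$ rescaled to have unit diagonal. Jensen's inequality gives $N\log(1+t/N)\ge\sum_i\log(1+R_{ii})$, so either slack is at least $J(V_Z)-\frac12\log\det S$.

The eigenvalues $\theta_i$ of $S$ sum to $N$. Hence $-\log\det S=\sum_i(\theta_i-1-\log\theta_i)$, a sum of non-negative terms. The largest $\theta_i$ is at least $(1+\zeta)/(1+\sup_xk(x,x))$. A slack of at most $\gamma$ therefore forces both $\zeta\le C_\gamma$ and $J(V_Z)\le\gamma$.

Theorem 12 with $M=\max(|Z|,\lceil N^{1/\alpha}\rceil)$ now gives $M\ge c_\gamma N^{(\alpha+1)/\alpha^2}$. For large $N$ this exceeds $\lceil N^{1/\alpha}\rceil$, so $M=|Z|$. ∎

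**Remark 15.** When conjugate gradients is run to convergence, the slack of its bound is at most $F$. Corollary 14 is therefore sharp for that method, by Theorem 5. For the points $Z_M$, Lemma 2 and Theorems 5 and 10 also give
$$J/F\ge1-C\,(N^{1/\alpha}/M)^{\alpha-1}.$$
Thus, when $M/N^{1/\alpha}\to\infty$, even the best factorized approximation removes only a vanishing fraction of $F$.

## 6 Conclusions

For Matérn kernels, inducing points approximate the prior at the optimal rate but not the posterior. Their outputs remain correlated with the residual process once the data are observed. Moving the points, correcting the mean and refining the law of the residual all leave this dependence in place. Replacing point values by local moments reduces it enough to reach the spectral lower bound of Burt et al. (2020), at the usual cost of sparse inference.

These results are asymptotic and assume fixed hyperparameters and exact arithmetic. The constants depend on $D$, and we have not measured the size of the gap on finite data sets. The exact constant in Theorem 10 remains open.

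## Appendix A. Proof of the Bounds for Factorized Approximations

*Proof of Lemma 2.* Write $\mathbb E_{\rm prior}[f_X\mid u]=A_1\xi_1$, and write the residual as $A_2\xi_2$. Here $A_1$ and $A_2$ have full column rank, $A_1A_1^\top=Q$ and $A_2A_2^\top=R$. Under the prior, $\xi=(\xi_1,\xi_2)$ is standard normal.

Under the posterior, $\xi$ is Gaussian with precision $\Lambda=I+A^\top A$, where $A=[A_1\ A_2]$. Thus
$$\det\Lambda=\det(I+K),\qquad\det\Lambda_{11}=\det(I+Q),\qquad\det\Lambda_{22}=\det(I+R).$$
The diagonal blocks of $\Lambda^{-1}$ have determinants $\det\Lambda_{22}/\det\Lambda$ and $\det\Lambda_{11}/\det\Lambda$. Hence $J$ is the posterior mutual information of $\xi_1$ and $\xi_2$. By data processing, it suffices to compare the posterior of $\xi$ with a product law $q_1\otimes q_2$.

**KL-divergence.** If the divergence is finite, each $q_i$ has a nonsingular covariance $S_i$. Gaussians maximize entropy at a given covariance, so twice the divergence is at least
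$$\sum_{i=1,2}\big[\operatorname{tr}(\Lambda_{ii}S_i)-\dim\xi_i-\log\det(\Lambda_{ii}S_i)\big]+2J\ \ge\ 2J .$$

**Total variation.** Let $p$ be the posterior density of $\xi$. The distance is at least $1-\int\sqrt{q_1q_2\,p}$, where only the absolutely continuous parts of $q_1,q_2$ contribute. This integral is at most the operator norm on $L^2$ of the kernel $\sqrt{p(\xi_1,\xi_2)}$ (compare Lapidoth and Pfister, 2019).

Change variables separately in $\xi_1$ and $\xi_2$ to canonical coordinates. Then $p$ is a product of independent single coordinates and standard bivariate normals with correlations $\rho_i\in[0,1)$, and $J=-\frac12\sum_i\log(1-\rho_i^2)$.

Write $\rho_i=2\tau_i/(1+\tau_i^2)$ with $\tau_i\in[0,1)$. By Mehler's formula, the square root of the $i$th bivariate density has singular values $(1-\tau_i^2)^{1/2}\tau_i^n$ for $n\ge0$. With $a_i=(1-\rho_i^2)^{1/2}$ we have $1-\tau_i^2=2a_i/(1+a_i)\le a_i^{1/2}$. The operator norm is therefore at most $\prod_ia_i^{1/4}=e^{-J/4}$.

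**The matrix inequalities.** Put $Y=R^{1/2}(I+Q)^{-1}R^{1/2}$, so that $\det(I+K)=\det(I+Q)\det(I+Y)$. Concavity of $\log\det$ gives
$$2J=\log\det(I+R)-\log\det(I+Y)\ge\operatorname{tr}\big((I+R)^{-1}(R-Y)\big)=\operatorname{tr}\big(\Gamma(R)\Gamma(Q)\big).$$
Finally, $2(F-J)=\operatorname{tr}R-\log\det(I+R)$ lies between $0$ and $\frac12\operatorname{tr}R^2\le\frac12\zeta t$. ∎

## Appendix B. Proofs for the Upper Bounds

*Proof of Lemma 4.* Let $q=\lceil s\rceil$. For a cube $B$ of side $\ell_B$, let $I_B$ be tensor-product polynomial interpolation at a rescaled copy of a fixed interior grid of $q^D$ nodes. It reproduces polynomials of degree less than $q$. The Sobolev embedding, the Bramble–Hilbert lemma (Dupont and Scott, 1980, including fractional orders) and scaling give
$$\sup_B|g-I_Bg|^2\le C\ell_B^{2\nu}|g|_{H^s(B)}^2. \tag{11}$$
Here $|\cdot|_{H^s(B)}$ is the Sobolev–Slobodeckij seminorm. For disjoint cubes, $\sum_B|g|_{H^s(B)}^2\le C\|g\|^2$.

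Put $\eta=C_2NL^{-\alpha}$, with $C_2$ fixed below. If $\eta>N$, then $L$ is bounded, and we take $Z_L=\emptyset$ and $T_L=0$. This suffices because $\operatorname{tr}K\le CN$.

Otherwise, let $n_B$ count the covariates in $B$. Starting from $[0,1]^D$, split a dyadic cube into its $2^D$ children whenever $n_B\ell_B^{2\nu}>\eta$. At level $l$, the number of cubes split is at most
$$\min\{2^{lD},\ (N/\eta)2^{-2\nu l}\}.$$
Summing the two geometric series shows that the final partition has at most $C(N/\eta)^{1/\alpha}$ cubes. For large $C_2$ this is at most $L/q^D$. The depth is $O(\log(2L))$, which gives the stated cost.

Let $Z_L$ collect the nodes of the final cubes, and set $(T_Lg)_i=I_Bg(x_i)$ for $x_i\in B$. By (11),
$$|(T-T_L)g|^2\le C\sum_Bn_B\ell_B^{2\nu}|g|^2_{H^s(B)}\le C\eta\|g\|^2.$$
The squared Hilbert–Schmidt norm is the sum of the squared norms of the $N$ coordinate functionals. By (11) it is at most $C\sum_Bn_B\ell_B^{2\nu}\le C\eta L$.

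Each row of $W_L$ involves only the nodes of one cube. If $L\le L'$, the partition for $L'$ refines the one for $L$, so each column of $W_L^\top W_{L'}$ also has at most $q^D$ non-zero entries. ∎

*Proof of Proposition 6.* We combine an expectation formula (see Schreurs et al., 2020) with an inequality of Guruswami and Sinop (2012). Let $v_m$ be the eigenvectors of $K$. Let $e_M$ be the $M$th elementary symmetric polynomial of its eigenvalues, and $e_M^{(m)}$ the same polynomial with $\lambda_m$ omitted.

Differentiate the identity $\sum_{|Z|=M}\det K_{ZZ}=e_M$ with respect to $K$. This shows that $K_{ZZ}^{-1}$, padded with zeros, has expectation $\sum_mv_mv_m^\top e_{M-1}^{(m)}/e_M$. Since $e_M=e_M^{(m)}+\lambda_me_{M-1}^{(m)}$, the eigenvalues of $\mathbb ER$ are
$$\frac{\lambda_me_M^{(m)}}{e_M}\le\frac{e_M^{(m)}}{e_{M-1}^{(m)}}\le\frac1{M-j}\sum_{i>j}\lambda_i .$$
The last step holds because every set of $M$ indices contains at least $M-j$ indices above $j$. Now take expectations in Lemma 1. ∎

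## Appendix C. Proof of the Bounds on Covariate Counts

*Proof of Lemma 8.* (i) Take a grid of side $r_0=N^{-1/(2s)}$, so that $Nr_0^D=N^{1-1/\alpha}$. By Chernoff's inequality and a union bound, with probability tending to one every cell contains at most $2p_+Nr_0^D$ covariates. A cube of side $r\ge r_0$ meets at most $(3r/r_0)^D$ cells.

(ii) Put
$$\kappa=\lfloor(1-\epsilon)N/M\rfloor,\qquad 1/h=\big\lceil(8p_+N/(\epsilon\kappa))^{1/D}\big\rceil.$$
Then $\kappa\ge\max\{1,N/(4M)\}$ and $c/M\le h^D\le1/M$. Every cell has expected count at most $\epsilon\kappa/8$.

Call a covariate *bad* if it lies outside the core of its cell, or if its cell contains more than $\kappa$ covariates. The first event has probability at most $\epsilon/8$. So does the second, by Markov's inequality applied to the other covariates. The expected number of bad covariates is thus at most $\epsilon N/4$. We bound the probability that it exceeds $\epsilon N/2$ in two cases.

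- If $\kappa\le N^{1/4}$, moving one covariate changes the number of bad ones by at most $2\kappa+1$. McDiarmid's inequality bounds the probability by $e^{-c\sqrt N}$.
- If $\kappa>N^{1/4}$, each of the $O(N)$ cells exceeds $\kappa$ with probability at most $(e\epsilon/8)^\kappa\le2^{-\kappa}$. Hoeffding's inequality controls the number of covariates outside the cores. The probability is at most $CN2^{-N^{1/4}}+e^{-cN}$.

Both bounds still tend to zero after summing over $M\le N$.

Now suppose at most $\epsilon N/2$ covariates are bad. Let $\mathcal B$ consist of the cells with at least $\epsilon Nh^D/4$ good covariates. Each such cell has at least $cN/M$ covariates in its core and at most $\kappa\le N/M$ in total. The other cells hold at most $\epsilon N/4$ good covariates, so
$$|\mathcal B|\ge\frac{(1-3\epsilon/4)N}\kappa\ge\frac{1-3\epsilon/4}{1-\epsilon}\,M\ge(1+\epsilon/4)M.\qquad∎$$

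## References

- A. Artemev, D. R. Burt and M. van der Wilk. Tighter bounds on the log marginal likelihood of Gaussian process regression using conjugate gradients. *ICML*, 2021.
- N. S. Bakhvalov. On the approximate calculation of multiple integrals. *Vestnik MGU*, 1959. Translated in *J. Complexity* 31, 2015.
- M. Sh. Birman and M. Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik* 73, 1967.
- T. D. Bui, M. Ashman and R. E. Turner. Tighter sparse variational Gaussian processes. arXiv:2502.04750, 2025.
- T. D. Bui and M. K. Titsias. Sparse Gaussian processes: structured approximations and Power-EP revisited. 2025.
- D. R. Burt, C. E. Rasmussen and M. van der Wilk. Convergence of sparse variational inference in Gaussian processes regression. *JMLR* 21, 2020.
- C.-A. Cheng and B. Boots. Variational inference for Gaussian process models with linear complexity. *NeurIPS*, 2017.
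- M. Dolbeault, D. Krieg and M. Ullrich. A sharp upper bound for sampling numbers in $L_2$. *Appl. Comput. Harmon. Anal.* 63, 2023.
- T. Dupont and R. Scott. Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* 34, 1980.
- V. Guruswami and A. K. Sinop. Optimal column-based low-rank matrix reconstruction. *SODA*, 2012.
- M. Hoxha and D. Paulin. Geometry-aware block selection for sparse variational Gaussian processes. arXiv:2610.28256, 2026.
- A. Lapidoth and C. Pfister. Two measures of dependence. *Entropy* 21, 2019.
- A. G. de G. Matthews, J. Hensman, R. E. Turner and Z. Ghahramani. On sparse variational methods and the Kullback–Leibler divergence between stochastic processes. *AISTATS*, 2016.
- D. Nieman, B. Szabo and H. van Zanten. Contraction rates for sparse variational approximations in Gaussian process regression. *JMLR* 23, 2022.
- H. Salimbeni, C.-A. Cheng, B. Boots and M. Deisenroth. Orthogonally decoupled variational Gaussian processes. *NeurIPS*, 2018.
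- J. Schreurs, M. Fanuel and J. A. K. Suykens. Ensemble kernel methods, implicit regularization and determinantal point processes. 2020.
- J. Shi, M. K. Titsias and A. Mnih. Sparse orthogonal variational inference for Gaussian processes. *AISTATS*, 2020.
- M. K. Titsias. Variational learning of inducing variables in sparse Gaussian processes. *AISTATS*, 2009.
- M. K. Titsias. New bounds for sparse variational Gaussian processes. arXiv:2502.08730, 2025.
- H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.
- J. Wenger, K. Wu, P. Hennig, J. R. Gardner, G. Pleiss and J. P. Cunningham. Computation-aware Gaussian processes: model selection and linear-time inference. *NeurIPS*, 2024.
- V. Wild, M. Kanagawa and D. Sejdinovic. Connections and equivalences between the Nyström method and sparse variational Gaussian processes. 2021.
- A. G. Wilson and H. Nickisch. Kernel interpolation for scalable structured Gaussian processes. *ICML*, 2015.
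- H. Xun. Spectral and directional approximation in sparse variational Gaussian processes. arXiv:2612.24419, 2026.
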